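# How short can the proof of the law for ensembling be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Hodgkinson, Theisen and Mahoney showed that the disagreement among $N$ sampled classifiers follows a hyperbola in $N$, up to a fluctuation that converges to a Wiener process. They deduce this law from the invariance principle for $U$-statistics. We give a direct proof, and we revisit the two kinds of bound that accompany the law. (1) Their confidence bound for polarization is false with the printed constant; we give a counterexample and a correction. (2) Their three theorems on the majority vote error follow from one identity and the Cauchy–Schwarz inequality. (3) In our main result, we prove the law at full strength, with a telescoping sum of cubes in place of the usual martingale argument. The only limit theorem used is Donsker's theorem for a random walk with bounded i.i.d. steps.

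## 1 Introduction

Each new member of an ensemble has to be trained, so one would like to predict the behavior of many classifiers from that of a few. Kim, Hodgkinson, Theisen and Mahoney [KHTM24] do this in three steps. They bound a quantity called the *polarization*, they use it to bound the majority vote error in terms of the *disagreement*, and they determine how the disagreement depends on the number of classifiers. We regard the last step, their Theorem 5, as their main theorem, since it is what permits extrapolation in the size of the ensemble.

Their proof rewrites the disagreement as a $U$-statistic and then quotes the invariance principle for $U$-statistics. The difficulty lies inside the quoted result: a sum over *pairs* of classifiers must be shown to be negligible simultaneously for all ensemble sizes up to $N$. We show that this needs almost no probability theory. The normalized pair sum has bounded second moments, and its absolute value grows by at most $2$ when a classifier is added. It therefore cannot be large once without being large many times, which the second moments make unlikely.

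Our contributions, in the order of the three steps, are the following.

(i) We show that the **polarization bound** [KHTM24, Theorem 1] fails as printed (Proposition 1) and holds with a larger constant (Proposition 2).

(ii) We give a single short proof of the **bounds on the majority vote error** [KHTM24, Theorems 2–4] (Theorem 1).

(iii) We give a direct proof of the **law for the disagreement** [KHTM24, Theorem 5] (Theorem 2). The reduction to a random walk uses no martingale, chaining or truncation, and it comes with an explicit error bound.

Section 2 fixes notation and describes the earlier proofs. Sections 3 and 4 state (i) and (ii), whose proofs are in Appendix A. Section 5 contains the whole proof of the main result and does not depend on Sections 3 and 4. Section 6 compares the proofs.

## 2 Preliminaries

### 2.1 Notations

Let $(X,Y)\sim\mathcal D$, with labels in $[K]=\{1,\dots,K\}$ and $K\ge2$. An *ensemble* is a distribution $\rho$ over classifiers $h:\mathcal X\to[K]$, with $(h,x)\mapsto h(x)$ measurable. The error rate and the disagreement are
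$$L(h)=\mathbb P_{\mathcal D}(h(X)\ne Y),\qquad D(h,h')=\mathbb P_{\mathcal D}(h(X)\ne h'(X)).$$
We write $\mathbb E_\rho$ and $\mathbb E_{\rho^2}$ for averages over one classifier and over two independent classifiers.

The vote share of label $i$ is $p_i(x)=\mathbb P_\rho(h(x)=i)$, and the majority vote $h_\rho^{\rm MV}(x)$ is a label of largest share. The point-wise error rate and the polarization are
$$W_\rho=1-p_Y(X),\qquad \eta_\rho=\frac{\mathbb P_{\mathcal D}(W_\rho>1/2)}{\mathbb E_{\mathcal D}[W_\rho^2]},$$
with $0/0=0$. Since $\mathbf 1(w>1/2)\le4w^2$, we have $\eta_\rho\le4$. The ensemble is *$\eta$-polarized* if $\eta\ge\eta_\rho$. It is *tie-free* if there is probability zero that the true label and one wrong label each receive exactly half of the vote.

Finally, $[x]$ is the integer part of $x$, and $\mathcal D[0,1]$ is the Skorokhod space.

### 2.2 Earlier proofs and tools

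**The law for the disagreement.** The invariance principle quoted in [KHTM24] goes back to Miller and Sen [MS72]. Its standard proof uses Hoeffding's decomposition [Hoe48] to write the statistic as a random walk plus a remainder. One then finds a forward or reverse martingale in the remainder and applies a maximal inequality. Because the normalization changes with the sample size, that inequality is needed in a weighted form or on blocks of indices. Recent versions, which cover the harder case of dependent data, use coupling with martingale moment inequalities [Gir23] or a maximal inequality of Rademacher–Menshov type [Gir26].

We keep Hoeffding's decomposition and his second moment calculation. As in the standard proof, we treat the random walk by the following classical result.

**Donsker's theorem** [Bil99, Theorems 14.1 and 3.1]. *Let $T_k$ be the partial sums of i.i.d. real random variables with mean $0$ and variance $\sigma^2\in(0,\infty)$. Then $\{T_{[Nt]}/(\sigma\sqrt N)\}_{t\in[0,1]}$ converges weakly in $\mathcal D[0,1]$ to a standard Wiener process. So does any sequence of processes in $\mathcal D[0,1]$ whose uniform distance from these tends to $0$ in probability.*

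What we replace is the uniform control of the remainder. Our substitute, inequality (9) below, is a discrete form of the elementary bound $\|f\|_\infty^3\le3\|f'\|_\infty\|f\|_2^2$ for $f(0)=0$, an inequality of the kind studied by Sz.-Nagy [SzN41]. The idea of combining second moments with the slow movement of an average appears in the strong laws of Davenport, Erdős and LeVeque [DEL63] and Lyons [Lyo88]. We claim only its use here, for which we know no earlier reference.

**Bounds on the majority vote error.** Bounding this error through $\mathbb E_{\mathcal D}[W_\rho^2]$ is the approach of Masegosa et al. [MLIS20]. Theisen et al. [TKY+23] bounded that moment by the error rate and the disagreement for $K$ classes. The refinement in [KHTM24, Theorem 3] splits the disagreement into four terms and applies Newton's inequality to two of them. We start instead from the ambiguity decomposition of Krogh and Vedelsby [KV95], applied to one-hot votes, and we verify it directly.

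**Polarization.** Only here do we need Hoeffding's inequality [Hoe63]: for $m$ i.i.d. centered variables in an interval of length $r$, the sample mean is at most $r\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$.

## 3 A Corrected Bound on the Polarization

Fix $\rho$, let $(X_i,Y_i)_{i\le m}$ be i.i.d. from $\mathcal D$, and let $0<\delta<1$. Put
$$S=\frac1m\sum_{i=1}^mW_\rho^2(X_i,Y_i),\qquad P=\frac1m\sum_{i=1}^m\mathbf 1\big(W_\rho(X_i,Y_i)>\tfrac12\big),\qquad \ell=\frac1m\log\frac1\delta .$$
Theorem 1 of [KHTM24] asserts that, for $c=3/8$, the inequality
$$\eta_\rho\le\max\left\{\frac43,\ \left(\frac{\sqrt{c\ell}+\sqrt{c\ell+4SP}}{2S}\right)^2\right\}\tag{1}$$
holds with probability at least $1-\delta$. We read the right side as $+\infty$ if $S=0$. The proof given there applies Hoeffding's inequality with $\sqrt r$ in place of $r$, and this affects the conclusion.

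**Proposition 1.** *There are $\rho$ and $\mathcal D$ such that, for every $m\ge1$ and $\delta=e^{-4m/3}$, inequality (1) with $c=3/8$ fails with probability greater than $\delta$.*

**Proposition 2.** *For all $\rho,\mathcal D,m,\delta$, inequality (1) with $c=9/8$ holds with probability at least $1-\delta$.*

Both are proved in Appendix A.1. We do not claim that $9/8$ is optimal. The other theorems of [KHTM24] do not depend on (1).

## 4 One Identity for Entropy-Restricted Ensembles

Let $Q=\sum_{i\ne Y}p_i(X)^2$, which measures how concentrated the wrong votes are. At a given data point, two independent classifiers disagree with probability $1-(1-W_\rho)^2-Q=2W_\rho-W_\rho^2-Q$. Averaging over the data gives
$$\mathbb E_\rho[L(h)]-\tfrac12\mathbb E_{\rho^2}[D(h,h')]=\tfrac12\mathbb E_{\mathcal D}[W_\rho^2+Q].\tag{2}$$
Each entropy restriction in [KHTM24] supplies a lower bound on $Q$, and hence an upper bound on $\mathbb E_{\mathcal D}[W_\rho^2]$.

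**Theorem 1** ([KHTM24, Theorems 2–4]). *Let $\rho$ be tie-free and $\eta$-polarized.*

*(a) Let $M\ge2$. Suppose that each data point $(x,y)$ has a set $A\ni y$ of at most $M$ labels with $\mathbb P_\rho(h(x)\notin A)\le\Delta$. Then*
$$L(h_\rho^{\rm MV})\le\frac{2\eta(M-1)}M\left[\Big(1+\frac\Delta{M-1}\Big)\mathbb E_\rho[L(h)]-\frac12\mathbb E_{\rho^2}[D(h,h')]\right].$$

*(b) Suppose that $\frac12\mathbb E_{\mathcal D}\,\mathbb P_{\rho^2}\big(h(X)\ne Y,\ h'(X)\ne Y,\ h(X)\ne h'(X)\big)\le\varepsilon\,\mathbb E_\rho[L(h)]$. Then*
$$L(h_\rho^{\rm MV})\le\eta\left[(1+\varepsilon)\mathbb E_\rho[L(h)]-\frac12\mathbb E_{\rho^2}[D(h,h')]\right].$$

The proof is in Appendix A.2. Parts (a) and (b) are Theorems 3 and 4 of [KHTM24]. Their Theorem 2 is the case $(M,\Delta)=(K,0)$, and their bound for $N$ classifiers is the case $(N+1,0)$.

**Remark.** Tie-freeness is omitted from those statements, but their proofs assume it through [KHTM24, Lemma 3]. It cannot be dropped. Let $K=2$, let $Y$ be uniform and independent of $X$, and give equal weight to the two constant classifiers. Then $\eta_\rho=0$, while $L(h_\rho^{\rm MV})=1/2$.

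## 5 A Direct Proof of the Law for Ensembling

We now let the ensemble grow. Let $h_1,h_2,\dots$ be i.i.d. from $\rho$, and let $\rho_N$ be the empirical distribution of the first $N$. Define
$$G(h)=\mathbb E_{h'\sim\rho}[D(h,h')],\qquad D_\infty=\mathbb E_\rho[G(h)],\qquad\sigma_1^2=\operatorname{Var}_\rho G(h).$$

**Theorem 2** ([KHTM24, Theorem 5]). *For every $N\ge1$,*
$$\mathbb E_{\rho_N^2}[D(h,h')]=\Big(1-\frac1N\Big)\Big(D_\infty+\frac2{\sqrt N}Z_N\Big),\tag{3}$$
*where $\mathbb EZ_N=0$ and $\operatorname{Var}Z_N\to\sigma_1^2$. If $\sigma_1>0$, then $D_\infty>0$ and, with $Z_0=0$, the processes $\{\frac{\sqrt t}{\sigma_1}Z_{[Nt]}\}_{t\in[0,1]}$ converge weakly in $\mathcal D[0,1]$ to a standard Wiener process.*

The condition $\sigma_1>0$ is implicit in the original statement, which divides by $\sigma_1$.

*Proof.* **Step 1: a walk plus a remainder.** Let
$$\psi(h,h')=D(h,h')-G(h)-G(h')+D_\infty .\tag{4}$$
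Each of $D$, $G$ and $D_\infty$ lies in $[0,1]$, so $|\psi|\le2$. Averaging $\psi$ over either argument gives $0$. Set $R_0=R_1=0$ and
$$T_k=\sum_{i\le k}\big(G(h_i)-D_\infty\big),\qquad R_k=\frac1{k-1}\sum_{i<j\le k}\psi(h_i,h_j)\quad(k\ge2),\qquad Z_k=\frac{T_k+R_k}{\sqrt k}\quad(k\ge1).$$
These variables are centered. For $k\ge2$, averaging (4) over pairs gives
$$\binom k2^{-1}\sum_{i<j\le k}D(h_i,h_j)=D_\infty+\frac2{\sqrt k}Z_k .\tag{5}$$
Since $D$ is symmetric and $D(h,h)=0$, multiplying by $1-1/k$ yields (3). For $N=1$, both sides of (3) vanish. The left side of (5) lies in $[0,1]$ and $|Z_1|\le1$, so we also have
$$|Z_k|\le\sqrt k\qquad(k\ge0).\tag{6}$$

**Step 2: the remainder at one time.** Given two different pairs of indices, some index belongs to just one of them. Averaging over that classifier first shows that the terms of $R_k$ are orthogonal. Hence
$$\mathbb ER_k^2\le\frac4{(k-1)^2}\binom k2\le4\qquad(k\ge2).\tag{7}$$
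So $Z_N-T_N/\sqrt N\to0$ in $L^2$. As $T_N/\sqrt N$ has variance $\sigma_1^2$, it follows that $\operatorname{Var}Z_N\to\sigma_1^2$.

**Step 3: the remainder at all times.** For $k\ge2$ we have $(k-1)R_k=(k-2)R_{k-1}+\sum_{i<k}\psi(h_i,h_k)$, and therefore
$$|R_k|\le|R_{k-1}|+2.\tag{8}$$
Since $a^3-b^3\le3a^2(a-b)$ for all $a,b\ge0$, this gives $|R_k|^3-|R_{k-1}|^3\le6R_k^2$. Summing from $R_1=0$,
$$\max_{k\le N}|R_k|^3\le6\sum_{k\le N}R_k^2 .\tag{9}$$
By (7), the right side has mean at most $24N$. Jensen's inequality then gives $\mathbb E\max_{k\le N}|R_k|\le3N^{1/3}$.

**Step 4: the limit.** With $k=[Nt]$,
$$\sqrt{Nt}\,Z_k-T_k=R_k+\big(\sqrt{Nt}-\sqrt k\big)Z_k .$$
By (6), the last term has absolute value at most $(\sqrt{k+1}-\sqrt k)\sqrt k\le1$. Thus
$$\mathbb E\sup_{0\le t\le1}\left|\sqrt t\,Z_{[Nt]}-\frac{T_{[Nt]}}{\sqrt N}\right|\le\frac{3N^{1/3}+1}{\sqrt N}\le4N^{-1/6}.\tag{10}$$
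Suppose $\sigma_1>0$. Then (10) and Donsker's theorem for $T_k$ give the Wiener limit. Moreover, $G$ is nonnegative and not almost surely constant, so $D_\infty>0$. ∎

**Remark.** The proof uses only that $D$ is symmetric, takes values in $[0,1]$ and vanishes on the diagonal. It therefore applies unchanged to the kernel $\mathbb P_{\mathcal D}(h(X)\ne Y,\ h'(X)\ne Y,\ h(X)\ne h'(X))$ of Theorem 1(b), which is the other pair statistic extrapolated in [KHTM24].

## 6 Discussion and Conclusion

Steps 1 and 2, together with the appeal to Donsker's theorem, are shared with the classical proof. They do not suffice by themselves. From (7), Chebyshev's inequality and a union bound give only $\mathbb P(\max_{k\le N}|R_k|>u\sqrt N)\le4/u^2$, which does not tend to zero. The classical proof closes this gap with a martingale and a weighted maximal inequality. Step 3 closes it with an inequality that holds for every sequence of classifiers, random or not.

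No martingale property is used even implicitly. Indeed, the proof of (10) remains valid when the $h_i$ are only four-wise independent, and full independence enters through Donsker's theorem alone. The bound (10) is also uniform in $\rho$, $\mathcal D$ and $K$, and it covers times near $t=0$, where the ratio $Nt/[Nt]$ is not uniformly close to $1$.

The saving comes from boundedness. Our argument does not recover the theorem of Miller and Sen for unbounded kernels, and we have not tried to optimize the rate $N^{-1/6}$. Since a disagreement is a probability, the restriction to bounded kernels costs nothing in the law for ensembling.

## Appendix A. Proofs of the accompanying bounds

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $K=2$ and $Y\equiv1$. Let $X=a$ with probability $0.3$ and $X=b$ otherwise. Give weight $0.51$ to the classifier that is wrong at both points, and weight $0.49$ to the one that is wrong only at $a$. Then $W_\rho=1$ at $a$ and $W_\rho=0.51$ at $b$, so
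$$\eta_\rho=\frac1{0.3+0.7\cdot0.51^2}=\frac1{0.48207}>2 .$$
With probability $0.3^m$, every sampled feature equals $a$, and then $S=P=1$. Since $c\ell=\frac38\cdot\frac43=\frac12$, the right side of (1) equals $\frac14(\sqrt{1/2}+\sqrt{9/2})^2=2$ on this event, so (1) fails. Finally, $0.3^m>\delta$ because $e^{-4/3}<0.27$. ∎

*Proof of Proposition 2.* Write $\eta=\eta_\rho$. We may assume $4/3<\eta\le4$. The variable $\eta W_\rho^2-\mathbf 1(W_\rho>1/2)$ is centered. It lies in $[0,\eta/4]$ when $W_\rho\le1/2$, and in $[\eta/4-1,\eta-1]$ otherwise. The second interval contains the first and has length $3\eta/4$. By Hoeffding's inequality and $\eta\le4$, with probability at least $1-\delta$,
$$\eta S-P\le\frac{3\eta}4\sqrt{\frac\ell2}\le\sqrt{\frac{9\ell}8}\,\sqrt\eta .$$
Solving this quadratic inequality for $\sqrt\eta$ gives (1) with $c=9/8$. ∎

### A.2 Proof of Theorem 1

Outside the null set of ties, $W_\rho\le1/2$ makes the true label the unique winner of the vote. Hence
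$$L(h_\rho^{\rm MV})\le\mathbb P_{\mathcal D}(W_\rho>1/2)\le\eta\,\mathbb E_{\mathcal D}[W_\rho^2].\tag{11}$$

(a) At a given data point, let $s\le\Delta$ be the share of votes outside $A$. There are at most $M-1$ wrong labels in $A$, and their total share is $W_\rho-s$. By the Cauchy–Schwarz inequality,
$$(M-1)Q\ge(W_\rho-s)^2\ge W_\rho^2-2\Delta W_\rho .$$
Thus $MW_\rho^2\le(M-1)(W_\rho^2+Q)+2\Delta W_\rho$. Taking expectations and using (2),
$$M\,\mathbb E_{\mathcal D}[W_\rho^2]\le2(M-1)\Big(\mathbb E_\rho[L(h)]-\tfrac12\mathbb E_{\rho^2}[D(h,h')]\Big)+2\Delta\,\mathbb E_\rho[L(h)],$$
and (11) gives the claim.

(b) Two independent classifiers give different wrong labels with probability $W_\rho^2-Q$. The hypothesis therefore reads $\frac12\mathbb E_{\mathcal D}[W_\rho^2-Q]\le\varepsilon\,\mathbb E_\rho[L(h)]$. Adding (2) gives
$$\mathbb E_{\mathcal D}[W_\rho^2]\le(1+\varepsilon)\mathbb E_\rho[L(h)]-\tfrac12\mathbb E_{\rho^2}[D(h,h')],$$
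and (11) again gives the claim. ∎
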